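# Eliciting Predictions for Infinitely Many Actions: Online Learnability Determines the Cost

Claude

*Autonomous unpublished manuscript*

We consider a decision maker who wants to know what each of a large or infinite set of actions would do, but can take only one of them. A risk-neutral expert holds a belief from a known convex class, and we require every prediction that errs by more than ε, on any action, to cost the expert one unit of expected score. We show that the least information rent achieving this is the sample complexity of learning the class online, up to constant factors in ε and an additive one. The mechanism uses bounded scores and takes the decision maker's preferred action with probability arbitrarily close to one. For mixtures of a binary class of Littlestone dimension $L$ and small ε, the rent is $\Theta(L/\varepsilon^2)$, however many actions there are.

For finitely many outcomes we prove two further characterizations. Arbitrarily many experts can each be given this incentive, at every accuracy, whatever the others report and with uniformly bounded scores, exactly when the class is totally bounded. Under a continuous utility over lotteries, a near-optimal action can be elicited at a cost independent of the action set exactly when the utility is quasiconvex. For every other continuous utility there are two lotteries such that, on classes built from them, the cost of naming one good action grows linearly with the Littlestone dimension.

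Additional Key Words and Phrases: decision markets, scoring rules, information elicitation, online learning, Littlestone dimension

## 1. INTRODUCTION

Many decisions have far more options than anyone could try. A retailer picks one price from a continuum, and a laboratory sends one compound out of millions to trial. An expert may know what every option would do, but only one of its predictions will ever be checked. What does it cost to make the expert care about all of them?

Chen, Kash, Ruberry, and Shnayder [2012] characterized the strictly proper ways of eliciting such predictions for finitely many actions and outcomes, and left the infinite case open. Their basic construction gives every action positive probability and divides the score by that probability. As the action set grows, either these scores grow with it or the penalty for misreporting an action vanishes.

We therefore fix the penalty and ask for the cost. Call a mechanism *ε-accurate* if any prediction that is wrong by more than ε, on any action, earns at least one unit less in expectation than the truth. Its *rent* is the most an informed expert can expect to earn above an uninformed one. Its *stake* is the range of its realized scores.

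These costs depend on the class of beliefs the expert might hold, as Figure 1 illustrates. Demand curves are easy to estimate from random samples, yet on a continuum of prices no finite rent elicits them. Random trials will never find one working compound among infinitely many, yet eliciting all the success probabilities is cheap.

| Class of beliefs | $K\ge2$ actions | Infinitely many actions |
|---|---|---|
| Unrestricted | $\Theta(K/\varepsilon^2)$ | infinite |
| Success is nonincreasing in the action | $\Theta((\log K)/\varepsilon^2)$ | infinite |
| At most one action works, but which one is uncertain | $\Theta(1/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$ |

*Fig. 1. The least rent of an ε-accurate mechanism, for two outcomes and small ε (Corollary 4.6).*

We prove three characterizations, for risk-neutral experts whose beliefs lie in a known convex class.

**One expert (Section 4).** Let $m(\varepsilon)$ be the online sample complexity of the class, defined in Section 2. For arbitrary action and outcome spaces,
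$$m(4\varepsilon)-1\ \le\ \text{least rent}\ \le\ m(\varepsilon/6).$$
The mechanism achieving the upper bound departs from the decision maker's preferred action with probability at most η. Its stake is at most $30\,m(\varepsilon/6)/(\eta\varepsilon)$, which is optimal in the worst case up to a constant. In this generality, truthful reporting is optimal up to an arbitrarily small slack. For online learnable classes with finitely many outcomes, a compact action space and continuous beliefs, we obtain exact strict properness.

**Many experts (Section 5).** Suppose that outcomes are finite and that each expert must be accurate whatever the others report, as in a decision market. At every accuracy, the stake can be bounded independently of the number of experts if and only if the class is totally bounded. In that case a fixed finite set of actions suffices for checking predictions.

**Recommendations (Section 6).** Suppose that outcomes are finite and that the decision maker only wants the name of a near-optimal action under a continuous utility. If the utility is quasiconvex, the cost does not depend on the actions or the beliefs. Otherwise, on classes built from two suitable lotteries, the cost is linear in the Littlestone dimension, just as it is for complete predictions.

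## 2. BACKGROUND AND RELATED WORK

We begin with the notions from learning theory that our results use. Let $\mathcal F$ be a nonempty class of functions from a set $\mathcal X$ to $[0,1]$.

*Definition 2.1 (Online Sample Complexity).* The sequential Rademacher complexity of $\mathcal F$ is
$$R_T=\sup_{x_1,\dots,x_T}\ \mathbb E\,\sup_{F\in\mathcal F}\sum_{t=1}^T\sigma_tF(x_t),$$
where the $\sigma_t$ are independent uniform signs and $x_t\in\mathcal X$ may depend on $\sigma_1,\dots,\sigma_{t-1}$. We let
$$m(\varepsilon)=\min\{T\ge1: R_T\le\varepsilon T\},$$
which may be infinite. The class is *online learnable* if $m(\varepsilon)<\infty$ for all $\varepsilon>0$.

The names are justified by Rakhlin et al. [2015], who show that the minimax regret of $T$ rounds of online prediction against $\mathcal F$ under absolute loss lies between $R_T$ and $2R_T$. Taking the convex hull of $\mathcal F$ does not change $R_T$.

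*Definition 2.2 (Littlestone Dimension [Littlestone 1988]).* A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ shatters a tree of depth $L$ if there are points $x_t(\sigma_1,\dots,\sigma_{t-1})$, $t\le L$, such that each $\sigma\in\{0,1\}^L$ has an $h^\sigma\in\mathcal H$ with $h^\sigma(x_t)=\sigma_t$ for all $t$. The Littlestone dimension is the supremum of such depths.

THEOREM 2.3 (BEN-DAVID ET AL. [2009]; ALON ET AL. [2021]). *There are absolute constants $c,C>0$ such that every class of Littlestone dimension $L$ satisfies*
$$c\min\{T,\sqrt{LT}\}\le R_T\le C\sqrt{LT}.$$

A finite set is *γ-shattered* by $\mathcal F$ if there are levels $\theta_x$ such that, for each subset, some $F\in\mathcal F$ is at least $\theta_x+\gamma$ on the subset and at most $\theta_x$ on the remaining points. Let $v(\gamma)$ be the supremum of the sizes of such sets.

THEOREM 2.4 (MENDELSON AND VERSHYNIN [2003]). *There are absolute constants $c',C'>0$ such that, for every probability measure μ and $t\in(0,1)$, a subset of $\mathcal F$ that is $t$-separated in $L_2(\mu)$ has at most $(2/t)^{C'v(c't)}$ elements.*

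Decision markets were proposed by Hanson [1999], and Othman and Sandholm [2010] exposed their incentive problems. The closest work to ours is that of Chen et al. [2012]. They show that a strictly proper market needs a decision rule with full support, and that a single expert needs full support outside a nowhere dense set of reports. They also show that an exactly optimal action can be elicited without randomization when preferences can be ordered by a convex function. Chen et al. [2011] show that less randomization raises the worst-case loss. These results concern finite action sets and unrestricted beliefs.

Oesterheld and Conitzer [2020] characterize the rules that elicit recommendations for an expected utility maximizer. Boutilier [2012] studies experts with an interest in the decision, which is one reason to want a fixed penalty for error. Randomization can be avoided by scoring proxies [Wang and Pfeiffer 2023], or through zero-sum competition among experts who share a belief [Hudson 2024]. Hudson's guarantee holds in equilibrium, whereas Section 5 asks for incentives against arbitrary reports. Outside decision making, Li et al. [2022] optimize bounded scoring rules and use the idea of scoring one coordinate selected by the report.

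Our convex analysis has well-known antecedents. Chen and Vaughan [2010] and Abernethy et al. [2013] relate market makers to regularized online learners. Uniform convexity is characterized through trees and martingales by Enflo [1972], by Pisier [1975] and, at a single scale, by Grelier and Raja [2022]. Srebro et al. [2011] use Pisier's theory to construct nearly optimal regularizers. The potential in Lemma 4.3 is an optimal-stopping variant of the conditional Rademacher complexity of Rakhlin et al. [2012]. Section 4 builds on these ideas to obtain matching bounds for every convex class, with bounded scores computed from a single action. The deterministic part of Theorem 6.2 is a form of the classical approximation of convex preferences by concavifiable ones [Kannai 1974].

## 3. A FRAMEWORK FOR LARGE ACTION SETS

### 3.1. Beliefs and Questions

Actions and outcomes form measurable spaces $\mathcal A$ and $\mathcal O$. Single actions are measurable, and all functions on these spaces are assumed measurable. A *belief* $Q$ assigns a lottery $Q_a\in\Delta(\mathcal O)$ to each action. Beliefs and predictions lie in a nonempty convex class $\mathcal Q$. Convexity means that an expert may be unsure which of two beliefs is right.

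The decision maker specifies what it wants to know by a nonempty set $\mathcal X$ of *questions*. A question $x$ consists of an action $a_x$ and a function $f_x:\mathcal O\to[0,1]$. We write
$$Q(x)=\int f_x\,dQ_{a_x},\qquad \|P-Q\|=\sup_{x\in\mathcal X}|P(x)-Q(x)|.$$
With real outcomes, for instance, the questions might ask for every action's distribution function. From now on $R_T$ and $m$ refer to $\mathcal Q$, viewed as a class of functions on $\mathcal X$.

In the *standard case*, $\mathcal O$ is finite and the questions ask for the probability of every event under every action. Then $\|P-Q\|=\sup_a\mathrm{TV}(P_a,Q_a)$, where TV is total variation distance.

### 3.2. Scores and their Cost

A *pair* $(d,s)$ maps a prediction $P$ to a distribution $d(P)$ over actions, and pays the real score $s(P,a,o)$ when action $a$ yields outcome $o$. An expert who believes $Q$ expects
$$S(P,Q)=\mathbb E_{a\sim d(P)}\,\mathbb E_{o\sim Q_a}\,s(P,a,o),$$
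which we assume is finite. Let $G(Q)=\sup_PS(P,Q)$.

*Definition 3.1 (Accurate Pair).* A pair is *ε-accurate* if
$$S(Q,Q)\ge S(P,Q)+1\quad\text{whenever }\|P-Q\|>\varepsilon.$$
It is *δ-proper* if $S(Q,Q)\ge G(Q)-\delta$ for all $Q$.

The unit represents whatever the expert might gain from being careless or partial. Any other margin is obtained by rescaling.

*Definition 3.2 (Rent and Stake).* The *rent* of a pair is the supremum of $\mathbb E\,G(Q)-G(\mathbb E\,Q)$ over random beliefs $Q\in\mathcal Q$ with finite support. It is infinite if $G$ is not finite. The *stake* is $\sup s-\inf s$.

If a fixed fee is set so that an expert who knows only the prior expects zero, the rent bounds what an informed expert expects to be paid. The rent never exceeds the stake.

The decision maker's wishes are an arbitrary map $\alpha:\mathcal Q\to\mathcal A$. A pair *η-follows* α if $d(P)$ always gives $\alpha(P)$ probability at least $1-\eta$.

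Our lower bounds use the *deficit* $D_P(Q)=G(Q)-S(P,Q)$. Because $S(P,\cdot)$ is affine, $D_P$ is convex and nonnegative, and for a random belief $Q$ with mean $M$,
$$\mathbb E\,G(Q)-G(M)=\mathbb E\,D_P(Q)-D_P(M).\tag{1}$$
The last term can be made arbitrarily small by the choice of $P$. Also, $D_P(Q)\ge S(Q,Q)-S(P,Q)$.

## 4. ACCURATE DECISION MAKING WITH ONE EXPERT

### 4.1. Accurate Pairs Pay the Online Sample Complexity

We first show that an accurate pair must reward any news that moves the expert's belief by much more than ε.

LEMMA 4.1. *Let a pair be ε-accurate with $G$ finite. If $M$ is the midpoint of $Q^+,Q^-\in\mathcal Q$, then*
$$\frac{G(Q^+)+G(Q^-)}2-G(M)\ \ge\ \frac{\|Q^+-M\|}{2\varepsilon}-1.$$

PROOF. Let $\rho=\|Q^+-M\|=\|Q^--M\|$. If $\rho\le2\varepsilon$, the claim follows from convexity of $G$.

Otherwise, fix $\delta\in(0,1)$ and $\theta\in(2\varepsilon/\rho,1]$, and choose $P$ with $D_P(M)\le\delta$. Accuracy forces $\|P-M\|\le\varepsilon$. Both beliefs $M+\theta(Q^\pm-M)$ are therefore more than ε from $P$, so their deficits are at least one. By convexity, $D_P(Q^\pm)\ge(1-\delta)/\theta$. By (1), the left side of the claim is at least $(1-\delta)/\theta-\delta$. Let $\delta\to0$ and $\theta\to2\varepsilon/\rho$. □

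THEOREM 4.2 (LOWER BOUND ON THE RENT). *Every ε-accurate pair has rent at least $m(4\varepsilon)-1$.*

PROOF. Suppose the rent $B$ is finite. Fix $T$, adaptively chosen questions $x_t$, and a belief $Q^\sigma$ for each sign sequence σ. Let $M_t=\mathbb E[Q^\sigma\mid\sigma_1,\dots,\sigma_t]$, which lies in $\mathcal Q$. The earlier signs determine $x_t$ and $M_{t-1}$, so
$$\mathbb E\,\sigma_tQ^\sigma(x_t)=\mathbb E\,\sigma_t\big(M_t(x_t)-M_{t-1}(x_t)\big)\le\mathbb E\|M_t-M_{t-1}\|.$$
Given the earlier signs, $M_{t-1}$ is the midpoint of the two values of $M_t$. Lemma 4.1 bounds the last expression by $2\varepsilon\big(1+\mathbb E\,G(M_t)-\mathbb E\,G(M_{t-1})\big)$.

Summing over $t$ and taking suprema gives $R_T\le2\varepsilon(T+B)$. For $T=\max\{1,\lceil B\rceil\}$ this is at most $4\varepsilon T$, so $m(4\varepsilon)\le B+1$. □

The proof uses only that the expected score is affine in the belief. The bound would therefore persist if the decision maker could observe every action's outcome and add up a score for each.

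### 4.2. Constructing Accurate Pairs

We will assign each prediction a portfolio of bets. A *portfolio* is a finitely supported $w\in\mathbb R^{\mathcal X}$, with expected payout $\langle w,Q\rangle=\sum_xw_xQ(x)$. Let $e_x$ be one unit of question $x$, and let $\psi(w)=\sup_{Q\in\mathcal Q}\langle w,Q\rangle$. The function ψ is convex and subadditive, and $\psi(0)=0$.

The next lemma prices portfolios with a small bid–ask spread on every question at once.

LEMMA 4.3. *Let $\lambda>0$ and $m=m(\lambda)<\infty$. There is a function Φ on portfolios such that, for all $w$ and $x$,*
$$\psi(w)\le\Phi(w)\le\psi(w)+\lambda m,\qquad \Phi(w+e_x)+\Phi(w-e_x)\le2\Phi(w)+2\lambda.$$

PROOF. A *strategy* observes the signs $\sigma_1,\dots,\sigma_{t-1}$ and then either stops or picks a question $x_t$. Its number of steps τ must be bounded. Put $W=\sum_{t\le\tau}\sigma_te_{x_t}$ and define
$$\Phi(w)=\sup_{\text{strategies}}\mathbb E\,[\psi(w+W)-\lambda\tau].$$
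Stopping immediately gives $\Phi\ge\psi$.

For the upper bound, first consider a strategy with $\tau\le m$. Extending it to exactly $m$ steps cannot lower $\mathbb E\,\psi(W)$, by Jensen's inequality. Hence $\mathbb E\,\psi(W)\le R_m\le\lambda m$.

Now cut a general strategy into blocks of $m$ steps, numbered $k=0,1,\dots$. Block $k$ is nonempty only when $\tau>km$, an event determined before the block starts. Conditioning on the past of each block and using subadditivity,
$$\mathbb E\,\psi(w+W)\le\psi(w)+\lambda m\sum_{k\ge0}\Pr[\tau>km]\le\psi(w)+\lambda\,\mathbb E\tau+\lambda m.$$

Finally, consider picking $x$ first and then following a nearly optimal strategy for $w+\sigma_1e_x$. This shows that $\Phi(w)\ge\frac12\Phi(w+e_x)+\frac12\Phi(w-e_x)-\lambda$. □

THEOREM 4.4 (UPPER BOUND ON THE RENT AND STAKE). *Let $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,\frac12]$, and suppose $m=m(\varepsilon/6)<\infty$. For every α there is an ε-accurate, δ-proper pair that η-follows α, has rent at most $m$, and has stake at most $30m/(\eta\varepsilon)$. Each $d(P)$ has finite support.*

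PROOF. Let $\lambda=\varepsilon/6$. We add to Φ a fee on the size of the portfolio, which is what will let one action settle all the bets. Define
$$c(w)=\Phi(w)+\lambda\|w\|_1,\qquad \ell_w(Q)=\frac{\langle w,Q\rangle-c(w)}\lambda,\qquad g(Q)=\sup_w\ell_w(Q).$$
Lemma 4.3 gives, for $Q\in\mathcal Q$,
$$\ell_w(Q)\le-\|w\|_1\quad\text{and}\quad\ell_0(Q)\ge-m,\tag{2}$$
so $-m\le g\le0$.

The lemma also gives $c(w+e_x)+c(w-e_x)\le2c(w)+4\lambda$. If $M$ is the midpoint of $P$ and $Q$, it follows that
$$\ell_{w+e_x}(Q)+\ell_{w-e_x}(P)\ge2\ell_w(M)+\frac{Q(x)-P(x)}\lambda-4.$$
Take suprema over $w$ and $x$, and do the same with $P$ and $Q$ exchanged. This yields
$$g(P)+g(Q)-2g(M)\ge\frac{\|P-Q\|}\lambda-4.\tag{3}$$

For each $P$, choose a portfolio $w=w(P)$ with $\ell_w(P)\ge\max\{g(P)-\delta,-m\}$. By (2), such a portfolio exists and satisfies $\|w\|_1\le m$. For each $x$, let $d(P)$ place mass $\eta|w_x|/m$ on $a_x$, and let it place the remaining mass on $\alpha(P)$. Writing $d_a$ for the total mass on $a$, set
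$$s(P,a,o)=\frac1{\lambda d_a}\sum_{x:\,a_x=a}w_xf_x(o)-\frac{c(w)}\lambda,\tag{4}$$
where the first term is zero if $d_a=0$. This is the inverse-probability weighting of Chen et al. [2012], and it gives $S(P,Q)=\ell_{w(P)}(Q)$.

The pair η-follows α by construction. It is δ-proper because $G\le g$. Its rent is at most $m$ because $-m\le G\le0$.

If $\|P-Q\|>6\lambda$, the right side of (3) exceeds 2, so
$$S(P,Q)=2\ell_w(M)-\ell_w(P)\le2g(M)-g(P)+\delta<g(Q)-2+\delta\le S(Q,Q)-1.$$
Thus the pair is ε-accurate.

The first term of (4) has absolute value at most $m/(\eta\lambda)$. Moreover, $c(w)/\lambda=\langle w,P\rangle/\lambda-\ell_w(P)$ lies in $[-m/\lambda,\ m/\lambda+m]$. The stake is therefore at most $5m/(\eta\lambda)=30m/(\eta\varepsilon)$. □

The report itself thus determines the finitely many actions that might be checked. The expert is accurate on all the others because an error there would mean passing up a profitable bet.

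### 4.3. Consequences

Theorems 4.2 and 4.4 immediately give our first characterization.

COROLLARY 4.5 (SINGLE EXPERT CHARACTERIZATION). *For a convex class of beliefs, the following are equivalent:*

1. *the class is online learnable;*
2. *for every $\varepsilon>0$, some ε-accurate pair has finite rent;*
3. *for all $\varepsilon,\eta\in(0,1]$ and every α, some ε-accurate pair with finite stake η-follows α.*

For a nonempty $\mathcal H\subseteq\{0,1\}^{\mathcal A}$, let $\mathcal Q_{\mathcal H}$ be the convex hull of the beliefs under which action $a$ succeeds exactly when $h(a)=1$, for $h\in\mathcal H$. The questions ask for the success probabilities.

COROLLARY 4.6 (LITTLESTONE CLASSES). *Let $\mathcal H$ have Littlestone dimension $L\ge1$, and let ε be below an absolute constant. The least rent of an ε-accurate pair for $\mathcal Q_{\mathcal H}$ is $\Theta(L/\varepsilon^2)$, with absolute implied constants. It is infinite if $L$ is.*

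PROOF. Theorem 2.3 gives $c^2L/\lambda^2\le m(\lambda)\le\lceil C^2L/\lambda^2\rceil$ for $\lambda<c$. Apply Theorems 4.2 and 4.4. □

The rows of Figure 1 correspond to all sets, thresholds, and sets with at most one element. Their dimensions are $K$, $\lfloor\log_2(K+1)\rfloor$ and $1$.

The slack δ in Theorem 4.4 is needed because a best portfolio may not exist. Under the usual topological assumptions it can be removed.

PROPOSITION 4.7 (EXACT STRICT PROPERNESS). *In the standard case, let $\mathcal A$ be compact Hausdorff with its Borel sets, and let $\mathcal Q$ be an online learnable class of continuous beliefs. For all $\varepsilon,\eta\in(0,1]$ and every α, there is an ε-accurate pair that η-follows α and satisfies $S(Q,Q)>S(P,Q)$ whenever $P\ne Q$. With $m=m(\varepsilon/6)$, its rent is at most $m+1$ and its stake is at most $35m/(\eta\varepsilon)$.*

The bound on the stake cannot be improved in general.

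PROPOSITION 4.8. *For all $K\ge1$, $\varepsilon\in(0,\frac16]$ and $\eta\in(0,1]$, there are a class with $m(\varepsilon/6)\le324K$ and a map α such that every ε-accurate pair that η-follows α has stake at least $K/(6\eta\varepsilon)$.*

Both propositions are proved in the appendix.

## 5. WORKING WITH MANY EXPERTS

The pair of Theorem 4.4 checks the actions selected by one report. When there are many reports, they compete for the single available observation. This section determines when that competition can be managed. We work in the standard case throughout.

*Definition 5.1 (Accurate for $n$ Experts).* A mechanism for $n$ experts maps their $n$ predictions to a distribution over actions, and pays each expert a function of the predictions, the action and the outcome. It is *ε-accurate* if fixing any reports of the other experts leaves each expert with an ε-accurate pair. Its *stake* is the largest range of any expert's payment.

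This covers markets with $n$ traders, in which the payment is a trader's net score. The decision may depend on the entire trading history.

LEMMA 5.2. *Suppose an ε-accurate mechanism for $n$ experts has stake at most $B$. For any beliefs $P^i,Q^i$ with $\|P^i-Q^i\|>\varepsilon$, $i=1,\dots,n$, there is one distribution μ over actions such that*
$$\int\mathrm{TV}(P^i_a,Q^i_a)\,d\mu(a)\ge\frac1B\qquad\text{for all }i.$$

PROOF. Let each expert $i$ report $P^i$ or $Q^i$ according to an independent fair coin, and let μ be the resulting distribution of the action.

Fix $i$ and the other reports, and drop the superscript. Adding the two accuracy constraints and regrouping gives
$$2\le[S(Q,Q)-S(Q,P)]+[S(P,P)-S(P,Q)].$$
The first bracket is at most $B\,\mathbb E_{a\sim d(Q)}\mathrm{TV}(P_a,Q_a)$. The second is at most the same expression with $d(P)$ in place of $d(Q)$. Divide by $2B$ and average over the other reports. □

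Each class in Figure 1 contains, for every action, two beliefs that disagree completely on that action and agree on all others. For $\varepsilon<1$, Lemma 5.2 therefore forces a stake of at least $\min\{n,K\}$.

Growth in $n$ is never worse than linear. Averaging the $n$ distributions from Theorem 4.4, and using the average in (4), gives stake at most $30\,n\,m(\varepsilon/6)/(\eta\varepsilon)$. We now determine when the growth can be avoided.

THEOREM 5.3 (MANY EXPERTS CHARACTERIZATION). *In the standard case, the following are equivalent:*

1. *for every $\varepsilon>0$ there is a $B$ such that, for all $n$, some ε-accurate mechanism for $n$ experts has stake at most $B$;*
2. *$\mathcal Q$ is totally bounded in $\|\cdot\|$.*

*When these hold, for any $\eta\in(0,1]$ the mechanism can be a market that takes any desired function of the final prediction with probability at least $1-\eta$. The bound $B$ then also depends on η.*

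PROOF. Assume the second condition, and take a finite $\varepsilon/8$-net of $\mathcal Q$. For each two net points more than $3\varepsilon/4$ apart, pick a question on which they differ by more than $3\varepsilon/4$. Let $\mathcal Y$ be a finite nonempty set containing these questions. Any two beliefs more than ε apart then differ by more than $\varepsilon/2$ on some question in $\mathcal Y$.

Place mass $\eta/|\mathcal Y|$ on $a_x$ for each $x\in\mathcal Y$, and the rest on the desired action. Score a prediction $P$ by
$$-\frac4{\varepsilon^2d_a}\sum_{x\in\mathcal Y:\,a_x=a}\big(P(x)-f_x(o)\big)^2,$$
and pay each trader its score minus that of the preceding prediction. Expected scores do not depend on the final prediction. Reporting $P$ instead of $Q$ loses $4\varepsilon^{-2}\sum_{x\in\mathcal Y}(P(x)-Q(x))^2$, which exceeds one when $\|P-Q\|>\varepsilon$. The stake is at most $8|\mathcal Y|/(\eta\varepsilon^2)$.

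Now assume the first condition. Taking $n=1$, Theorem 4.2 shows that $\mathcal Q$ is online learnable. If $k$ questions are γ-shattered, then $R_T\ge\gamma T/2$ for all $T\le k$, so $k<m(\gamma/4)$. Hence $v(\gamma)$ is finite for every $\gamma>0$.

Fix ε and its bound $B$, and take $N\ge2$ beliefs that are pairwise more than ε apart. Apply Lemma 5.2 with one expert for each of the $\binom N2$ pairs, obtaining a distribution μ. View the beliefs as functions $(a,o)\mapsto Q_a(\{o\})$. Under the product of μ and the uniform distribution on $\mathcal O$, they are pairwise at least $2/(B|\mathcal O|)$ apart in $L_1$, and hence in $L_2$. Theorem 2.4 bounds $N$ by a finite quantity that does not depend on μ. So $\mathcal Q$ is totally bounded. □

For finitely many actions, Chen et al. [2012] found little practical difference between strict properness for an expert and for a market. With infinitely many actions and bounded stakes, the two settings separate. Whenever an open-ended market works, a fixed finite list of test actions would have sufficed at each accuracy. A single expert can be held accurate on classes, such as the last one in Figure 1, that have no such list.

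## 6. ELICITING A RECOMMENDATION

A decision maker may hope to save money by asking only which action to take. Let $\mathcal O$ be finite and let $u:\Delta(\mathcal O)\to\mathbb R$ be continuous. Action $a$ is *ε-optimal* for $Q$ if $u(Q_a)\ge\sup_bu(Q_b)-\varepsilon$. Our benchmark is thus the best single action, rather than the best mixture of actions.

*Definition 6.1 (Approximate Right-Action Mechanism).* A pair together with a recommendation $\alpha:\mathcal Q\to\mathcal A$ is an *ε-right-action mechanism* if
$$S(Q,Q)\ge S(P,Q)+1\quad\text{whenever }\alpha(P)\text{ is not ε-optimal for }Q.$$
It is *deterministic* if it always takes $\alpha(P)$.

Taking $P=Q$ shows that a truthful report yields an ε-optimal recommendation. The cost of this guarantee depends on whether $u$ is *quasiconvex*, meaning that all its sublevel sets are convex.

### 6.1. Quasiconvex Preferences

THEOREM 6.2 (QUASICONVEXITY IS SUFFICIENT). *Let $u$ be continuous and quasiconvex, and let $\varepsilon\in(0,1]$. For every action set and every class of beliefs:*

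1. *there is a deterministic ε-right-action mechanism whose stake is bounded in terms of $u$ and ε alone;*
2. *if $u$ is 1-Lipschitz in total variation and $\eta\in(0,1]$, there is an ε-right-action mechanism that η-follows its recommendation and has stake at most $80/(\eta\varepsilon^2)$.*

PROOF. Normalize $\min u=0$. Let $\lambda=\varepsilon/2$ and $J=\lceil\max u/\lambda\rceil$. Choose $\kappa\in(0,1]$ so that lotteries within distance κ differ in utility by at most λ. For $0\le j\le J$, the set $\mathcal C_j=\{q:u(q)\le j\lambda\}$ is nonempty, compact and convex.

For $f\in[0,1]^{\mathcal O}$, define
$$b_{j,f}(q)=f\cdot q-\max_{p\in\mathcal C_j}f\cdot p,\qquad \varphi_j(q)=\max_fb_{j,f}(q).$$
Each $b_{j,f}$ is the expectation of a payment in $[-1,1]$. By the minimax theorem, $\varphi_j(q)$ is the total variation distance from $q$ to $\mathcal C_j$. Thus $\varphi_j$ takes values in $[0,1]$, vanishes on $\mathcal C_j$, and exceeds κ wherever $u>(j+1)\lambda$.

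*Part 1.* Let $\gamma=1+2/\kappa$ and $\varphi=(4/\kappa)\sum_j\gamma^j\varphi_j$. Suppose $u(q)>u(q')+\varepsilon$, and let $j=\lceil u(q')/\lambda\rceil$. Then $u(q)>(j+1)\lambda$, and $\varphi_i(q')=0$ for all $i\ge j$. Hence
$$\varphi(q)-\varphi(q')\ge\frac4\kappa\Big(\kappa\gamma^j-\frac{\gamma^j}{\gamma-1}\Big)\ge2.\tag{5}$$

Given $P$, recommend and take an action $a$ with $\varphi(P_a)\ge\sup_b\varphi(P_b)-1$. Choose $f_j$ attaining $\varphi_j(P_a)$, and make the payment corresponding to $(4/\kappa)\sum_j\gamma^jb_{j,f_j}$. Then
$$S(P,Q)\le\varphi(Q_{\alpha(P)})\quad\text{and}\quad S(Q,Q)\ge\sup_b\varphi(Q_b)-1.$$
With (5), this gives the required margin. The stake is at most $(8/\kappa)\sum_j\gamma^j$.

*Part 2.* Take $\kappa=\lambda$, and note that $J+1\le4/\varepsilon$. At each level $j$, offer a null bet of value zero, and bets $(a,f)$ of value $b_{j,f}(Q_a)-\kappa/2$. Assign to $P$ one bet per level, with total value under $P$ within $\kappa/4$ of the supremum. Recommend the action of the highest non-null bet, or any action if all the bets are null.

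Suppose the recommended action $a$ is not ε-optimal for $Q$. Let $j$ be the highest non-null level, with $j=-1$ if there is none. There are two cases.

- If $u(Q_a)\le j\lambda$, then $j\ge0$, and the bet at level $j$ has value at most $-\kappa/2$ under $Q$.
- Otherwise some action has utility above $(j+2)\lambda$. Then $j+1\le J$, and level $j+1$ offers a bet of value above $\kappa/2$, where $P$ holds the null bet.

In both cases the bets of $P$ fall at least $\kappa/2$ short of the supremum under $Q$. They are therefore worth at least $\kappa/4$ less than the bets of $Q$. Scaling by $4/\kappa$ gives the required margin.

To settle the bets, give the action of each non-null bet mass $\eta/(J+1)$, give the rest to the recommendation, and weight payments by inverse probabilities. Each unscaled payment has absolute value at most $5/4$. The stake is thus at most $10(J+1)/(\kappa\eta)\le80/(\eta\varepsilon^2)$. □

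The gap between the two parts is real: rare randomization can lower the stake exponentially. Our example has straight but nonparallel indifference curves, the classical obstruction to a convex representation [Fenchel 1953]. The proof is in the appendix.

PROPOSITION 6.3. *Consider two actions, three outcomes, unrestricted beliefs, and the Lipschitz quasiconvex utility $u(q)=q_1/(1+q_3)$. For $\varepsilon\le1/120$, every deterministic ε-right-action mechanism has stake at least $1.1^{\lfloor1/(120\varepsilon)\rfloor}$.*

### 6.2. All Other Preferences

Suppose $u$ is continuous but not quasiconvex. Then some segment has an interior point that is better than both endpoints. Pick a level $u_0$ strictly between the utility of that point and that of the better endpoint. Take the component of $\{u>u_0\}$ on the segment that contains the point. Its endpoints $p$ and $q$ satisfy
$$u(p)=u(q)=u_0,\qquad u\Big(\frac{p+q}2\Big)=u_0+2\varepsilon_0$$
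for some $\varepsilon_0>0$.

For $h:\mathcal A\to\{0,1\}$, let $Q^h_a$ be $p$ if $h(a)=0$ and $q$ if $h(a)=1$. Let $\mathcal Q^{p,q}_{\mathcal H}$ be the convex hull of $\{Q^h:h\in\mathcal H\}$.

THEOREM 6.4 (RECOMMENDATIONS COST THE LITTLESTONE DIMENSION). *Let $u$ be continuous and not quasiconvex, with $p,q,\varepsilon_0$ as above, and let $0<\varepsilon\le\varepsilon_0$. There are constants $r=r(u)$ and $C_{u,\varepsilon}$ such that, for every $\mathcal H$ of Littlestone dimension $L\ge1$, the least rent of an ε-right-action mechanism for $\mathcal Q^{p,q}_{\mathcal H}$ lies between*
$$\tfrac12\lfloor L/r\rfloor\quad\text{and}\quad C_{u,\varepsilon}L.$$
*It is infinite if $L$ is. The lower bound allows any decision rule. The upper bound is achieved by a mechanism that η-follows its recommendation with stake $O_{u,\varepsilon}(L/\eta)$.*

For the lower bound, we repeatedly tell the expert the truth about the action it would recommend. This spoils that action but reveals only one bit, so a shattered tree usually still contains a better one.

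PROOF. We begin with the upper bound. Use the questions $(a,\mathbf 1_E)$ with $E=\{o:q_o>p_o\}$. On this class they give $\|P-Q\|=\sup_a\mathrm{TV}(P_a,Q_a)$, and $R_T$ is $\mathrm{TV}(p,q)$ times the complexity of $\mathcal H$.

Choose $\kappa\in(0,1]$ so that lotteries within distance κ differ in utility by at most $\varepsilon/3$. Let $\alpha(P)$ be $\varepsilon/3$-optimal for $P$. If $\|P-Q\|\le\kappa$, then $\alpha(P)$ is ε-optimal for $Q$. Any κ-accurate pair is therefore an ε-right-action mechanism, and Theorems 2.3 and 4.4 give the stated bounds.

For the lower bound, choose $\beta\in(0,\frac12)$ such that
$$u\big((1-z)p+zq\big)>u_0+\varepsilon_0\quad\text{whenever }|z-\tfrac12|\le\beta,$$
and let $r=\lceil\beta^{-2}\rceil$. Fix a mechanism with finite rent, a positive integer $n$ with $nr\le L$, and $\delta>0$.

Take a shattered tree of depth $nr$ and draw $\sigma\in\{0,1\}^{nr}$ uniformly. Write $a_t$ for the action at depth $t$ on this path and $h$ for $h^\sigma$, so that $h(a_t)=\sigma_t$.

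We reveal information in $n$ blocks. Let $M_0=\mathbb E\,Q^h$. In block $k$, choose a prediction $P_k$, as a function of $M_{k-1}$, with $D_{P_k}(M_{k-1})\le\delta$. Then define
$$y_k=h(\alpha(P_k)),\qquad M_k=\mathbb E[Q^h\mid\sigma_1,\dots,\sigma_{kr},\,y_1,\dots,y_k].$$
For $(k-1)r<t\le kr$, let $I_t=(\sigma_1,\dots,\sigma_{t-1},y_1,\dots,y_k)$, and put
$$N_t=\mathbb E[Q^h\mid I_t],\qquad z_t=\Pr[\sigma_t=1\mid I_t].$$
Call step $t$ *balanced* if $|z_t-\frac12|\le\beta$.

Under $N_t$, the action $\alpha(P_k)$ has lottery $p$ or $q$, while $a_t$ has lottery $(1-z_t)p+z_tq$. At a balanced step, $\alpha(P_k)$ is therefore not ε-optimal, and $D_{P_k}(N_t)\ge1$.

The information $I_t$ determines $P_k$, and $N_t=\mathbb E[M_k\mid I_t]$. Equation (1), applied conditionally on the first $k-1$ blocks, and Jensen's inequality give
$$\mathbb E\,G(M_k)-\mathbb E\,G(M_{k-1})\ \ge\ \mathbb E\,D_{P_k}(N_t)-\delta\ \ge\ \Pr[t\text{ is balanced}]-\delta.$$
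Average over the $r$ steps of each block and sum over the blocks to get
$$\text{rent}\ \ge\ \frac1r\sum_{t=1}^{nr}\Pr[t\text{ is balanced}]-n\delta.\tag{6}$$

It remains to count the balanced steps. With entropy $H$ measured in bits,
$$\sum_tH(\sigma_t\mid I_t)\ge H(\sigma\mid y_1,\dots,y_n)\ge nr-n.$$
A bit with mean $z$ has entropy at most $1-2(z-\frac12)^2$. The expected number of unbalanced steps is therefore at most $n/(2\beta^2)\le nr/2$. Letting $\delta\to0$ in (6) shows that the rent is at least $n/2$. □

Together, Theorems 6.2 and 6.4 give our last characterization.

COROLLARY 6.5 (RECOMMENDATION CHARACTERIZATION). *A continuous utility over lotteries on finitely many outcomes has, for every $\varepsilon>0$, ε-right-action mechanisms whose rent is bounded over all action sets and belief classes if and only if it is quasiconvex. The same holds with stake in place of rent.*

Theorem 6.4 uses the requirement that the mechanism name one good action. The corollary's statement about stakes also holds for a decision maker content with a random action that is good on average, as the next result shows. Its proof is in the appendix.

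PROPOSITION 6.6. *Let $u$ be as in Theorem 6.4, let $\varepsilon<\varepsilon_0$, and consider $K\ge2$ actions with unrestricted beliefs. Suppose a pair satisfies $S(Q,Q)\ge S(P,Q)+1$ whenever*
$$\max_bu(Q_b)-\mathbb E_{a\sim d(P)}\,u(Q_a)>\varepsilon.$$
*Then its stake is at least $K-1$.*

## 7. CONCLUSION

We determined when predictions about arbitrarily many actions can be bought from experts whose beliefs lie in a convex class. For one expert, the rent is the online sample complexity of the class. With finitely many outcomes, an unlimited number of experts can be served at bounded stakes only on totally bounded classes. Asking for a recommendation removes the dependence on the class precisely for quasiconvex preferences.

Several questions remain. Our bounds on the rent match for every class, but those on the stake match only in the worst case. We do not know whether the slack in Theorem 4.4 can always be removed without compactness. The prices in Lemma 4.3 come from an optimal stopping problem, and it would be useful to know when an efficient online learner yields efficiently computable scores. Finally, our incentives for many experts hold each trader's belief fixed, so they do not address information aggregation by forward-looking traders.

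## Appendix

We prove Propositions 4.7, 4.8, 6.3 and 6.6 in turn.

### A.1. Proof of Proposition 4.7

Let $V=C(\mathcal A,\mathbb R^{\mathcal O})$, with norm $|F|=\max_a\sum_o|F_{a,o}|$. Each portfolio defines a linear functional on $V$ of norm at most $\|w\|_1$.

By (2), the function $g$ of Theorem 4.4 is unchanged on $\mathcal Q$ if its supremum is restricted to $\|w\|_1\le m$. The restricted supremum extends $g$ to a convex, $(6m/\varepsilon)$-Lipschitz function on $V$.

Let $g_k$ be the same construction with $\lambda=1/k$. Then $g_k/(k\,m(1/k))$ is convex and 1-Lipschitz, with values in $[-1,0]$ on $\mathcal Q$. Define
$$\hat g=g+\sum_{k\ge1}2^{-k}\frac{g_k}{k\,m(1/k)}.$$
This function is convex and Λ-Lipschitz, where $\Lambda=6m/\varepsilon+1$. Its values on $\mathcal Q$ lie in $[-m-1,0]$. By (3), for distinct $P,Q\in\mathcal Q$ with midpoint $M$, the quantity $\hat g(P)+\hat g(Q)-2\hat g(M)$ is positive. It exceeds 2 when $\|P-Q\|>\varepsilon$.

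By the Hahn–Banach theorem, $\hat g$ has a subgradient $\nu\in V^*$ at $P$, of norm at most Λ. By the Riesz representation and Radon–Nikodym theorems,
$$\nu(F)=\int\sum_o\xi_o(a)F_{a,o}\,d\mu(a)$$
for a probability measure μ and functions with $|\xi_o(a)|\le\Lambda$.

Let $d(P)$ take $\alpha(P)$ with probability $1-\eta$, and draw from μ otherwise. Let $\rho\le1/\eta$ be the density of μ with respect to $d(P)$, and set
$$s(P,a,o)=\rho(a)\xi_o(a)+\hat g(P)-\nu(P).$$
Then $S(P,Q)=\hat g(P)+\nu(Q-P)$. The subgradient inequality at $M$ gives
$$S(Q,Q)-S(P,Q)\ge\hat g(P)+\hat g(Q)-2\hat g(M).$$
The pair is therefore strictly proper and ε-accurate. Since $G=\hat g$ on $\mathcal Q$, its rent is at most $m+1$. Its stake is at most $2\Lambda/\eta+2\Lambda+m+1\le35m/(\eta\varepsilon)$. □

### A.2. Proof of Proposition 4.8

Take two outcomes and actions $0,1,\dots,K$, and let the questions ask for the success probabilities. Action 0 always succeeds, and $\alpha\equiv0$. Each other action has an arbitrary success probability in $[\frac12-3\varepsilon,\frac12+3\varepsilon]$.

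Let $Z_a$ be the sum of the signs from the rounds that ask about action $a$. Then $\sum_a\mathbb E Z_a^2\le T$, so $\sum_{a\ge1}\mathbb E|Z_a|\le\sqrt{KT}$. Hence $R_T\le3\varepsilon\sqrt{KT}$, which gives $m(\varepsilon/6)\le324K$.

Start at the center $M$ of the class, and move the $K$ uncertain coordinates one at a time to a random endpoint. By Lemma 4.1, each move raises the expectation of $G$ by at least $\frac12$. Some vertex $Q$ therefore has $G(Q)-G(M)\ge K/2$.

The beliefs $Q$ and $M$ agree on action 0 and differ by $3\varepsilon$ on the other actions, which have total probability at most η. If the stake is $B$, then $S(P,Q)-S(P,M)\le3\varepsilon\eta B$ for every $P$. Thus $K/2\le3\varepsilon\eta B$. □

### A.3. Proof of Proposition 6.3

Let the stake be $B<\infty$. Each action is recommended at some report. If $\alpha(P)=a$, then $S(P,Q)$ depends only on $Q_a$. Let $g_a(Q_a)$ be its supremum over such $P$. Each $g_a$ is convex, with range at most $B$.

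Suppose $u(q)>u(q')+\varepsilon$. The belief $(q,q')$ gives $g_1(q)\ge g_2(q')+1$, and the belief $(q',q)$ gives $g_2(q)\ge g_1(q')+1$. So the convex function $g=g_1+g_2$ satisfies
$$u(q)>u(q')+\varepsilon\ \Longrightarrow\ g(q)\ge g(q')+2.\tag{7}$$

Consider the lotteries $y_t=(t,1-t,0)$ for $0\le t\le1$, and $z_t=(\frac{3t}2,\frac{1-3t}2,\frac12)$ for $0\le t\le\frac13$. Both have utility $t$. Let $F_k=g(y_{2\varepsilon k})$ and $\Delta_k=F_{k+1}-F_k$. The increments $\Delta_k$ are nondecreasing by convexity, and lie in $[2,2B]$.

Suppose $2\varepsilon(k+20)\le\frac13$. The midpoint $\bar y$ of $y_{2\varepsilon k}$ and $z_{2\varepsilon(k+20)}$ has utility $2\varepsilon(k+12)$. Using (7), then convexity, then (7) again,
$$2F_{k+11}\le2g(\bar y)\le F_k+g(z_{2\varepsilon(k+20)})\le F_k+F_{k+21}.$$
Therefore
$$11\Delta_k\le F_{k+11}-F_k\le F_{k+21}-F_{k+11}\le10\Delta_{k+20}.$$
Iterating from $k=0$ gives $2B\ge\Delta_{20j}\ge2\cdot1.1^j$ for $j=\lfloor1/(120\varepsilon)\rfloor$. □

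### A.4. Proof of Proposition 6.6

Let the stake be $B<\infty$, and call an action *good* if its lottery is $(p+q)/2$. For $j=1,2$, let $G_j$ be the average of $G$ over the beliefs in which exactly $j$ actions are good and every other action has lottery $p$ or $q$.

Take such a belief with two good actions, and a prediction $P$ whose deficit there is at most δ. The distribution $d(P)$ gives probability at most $\frac12$ to one of the two good actions. Replace the other one's lottery by $p$ or $q$, at random. In both resulting beliefs, $d(P)$ falls at least $\varepsilon_0>\varepsilon$ short of the best action. By (1), the expectation of $G$ rises by at least $1-\delta$.

Replacing the first action's lottery instead cannot lower the expectation, by convexity. Averaging over the two choices and over the beliefs, and letting $\delta\to0$, gives
$$G_1\ge G_2+\tfrac12.$$

Now take a belief $Q$ with one good action, and make a uniformly random other action good. The mean of the resulting belief is within $1/(2(K-1))$ of $Q$ in total variation on every action. The function $G$ is convex and $B$-Lipschitz for this distance, so averaging over $Q$ gives
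$$G_2\ge G_1-\frac B{2(K-1)}.$$
The two inequalities together give $B\ge K-1$. □
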